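\documentclass[12pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hS}{\widehat S}
\newcommand{\hR}{\widehat R}
\newcommand{\hV}{\widehat V}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}

\begin{document}
\title{Guaranteed reserves for chain-ladder with paid data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We turn the chain-ladder forecast into an upper bound on the outstanding liabilities that holds with prescribed probability for every number of claims and every size of the triangle. We assume only that claims are independent, that their expected payments follow a common development pattern, and that payments are non-negative with a known limit per claim. A first bound is explicit and is computed by rerunning chain-ladder with the first cell of the triangle reduced. We then prove that the normal quantile itself becomes valid in finite samples after a correction that stays bounded as the portfolio grows. The constant in this correction depends on the confidence level alone, but we do not evaluate it. Lower bounds show that the leading term cannot be reduced, that the correction has the right order up to logarithms, and that no finite guarantee exists without a limit.
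\end{abstract}

\section{Introduction}

A paid run-off triangle records what an insurer has paid so far, by accident date and by time since the accident. Chain-ladder completes the triangle and returns one number, the predicted outstanding liabilities. A solvency requirement asks for something else: an amount that the liabilities exceed with probability at most $\alpha$, for instance $\alpha=0.005$.

Such amounts are usually read off a normal or bootstrap approximation in the model of \citet{Mack} or of \citet{RV}; see \citet{EV}. Their justification is asymptotic. The cells of a fixed triangle grow in \citet{HN} and \citet{EL}, and the number of accident periods grows in \citet{SJ}. These results do not bound the probability of a shortfall for the portfolio at hand, and the back-tests of \citet{Meyers} found the standard ranges poorly calibrated.

Continuous chain-ladder starts from individual claims and treats them as right-truncated survival data \citep{MM,Hetal,Hiabu}. \citet{BHI} carried this approach from claim counts to payments. They identified the development factors as an estimator of a cost-weighted hazard and gave pointwise limit theorems for it and for smoothed densities. For the reserve they reported point forecasts and simulations and left the theory open. Payments are harder than counts. For counts, reversing time produces exact martingales. For payments only the mean is restricted, and the martingale structure appears only in the limit.

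In this paper, we bound the actual outstanding liabilities under that restriction on the mean and a known limit $B$ per claim. Claims may have different distributions and any number of dependent payments. Theorem~\ref{th:explicit} is an inequality with numerical constants, and it gives a bound that needs nothing but the paid triangle and $B$. If each claim has a single payment whose size is available, the safety margin of a well-tuned version is asymptotically
\[
\{2\log(1/\alpha)\}^{1/2}(\hV+B\hR)^{1/2}.
\]
Here $\hR$ is the chain-ladder reserve and $\hV$ is its infinitesimal jackknife variance. Theorem~\ref{th:sharp} shows that the first factor can be replaced by the normal quantile without losing the guarantee. The price is a bounded number of limit losses, however fine the triangle is. Proposition~\ref{pr:lower} gives the corresponding lower bounds. To our knowledge, these are the first distribution-free finite-sample guarantees for chain-ladder reserves.

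Finite-sample inference has a long history in other problems, and we borrow from it. \citet{BS} showed that it is impossible for an unrestricted mean. For a bounded mean, \citet{RW} reconciled it with asymptotic efficiency, and \citet{AM} corrected Gaussian tails into valid bounds. Theorem~\ref{th:sharp} follows this programme for a non-linear predictor with arbitrarily many nuisance parameters, using an inequality of \citet{CS}. Theorem~\ref{th:explicit} combines a factorial-moment version of the reversed-time martingale of \citet{KG} with random rounding, as in monetary-unit sampling in auditing \citep{Bickel}, and with the change of measure of PAC-Bayesian inequalities \citep{Catoni}. Finite-sample results for survival curves under censoring are in \citet{BLM} and \citet{FBP}. In insurance, \citet{Hong} gives valid intervals for a single future claim, which is a different problem from predicting the unobserved part of a triangle.

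The model is set out in Section 2. Section 3 contains the explicit bound, Section 4 the bound with the normal quantile, and Section 5 the lower bounds. Section 6 works through a small triangle. Proofs are collected in the appendix.

\section{Mathematical framework}

The portfolio consists of claims $i=1,\dots,N$, including those on which nothing has been paid yet. We condition on $N$ and on the accident dates. Fix development times $t_0<\dots<t_J$ with $J\ge1$, and let $C_{ik}$ be the amount paid on claim $i$ within time $t_k$ of its accident date. Each claim has an age $\tau_i\in\{0,\dots,J\}$, and $C_{ik}$ is known today if $k\le\tau_i$. We see only the claims with $C_{i\tau_i}>0$, so $N$ is unknown. Our assumptions are as follows.
\begin{enumerate}
\item[{[A1]}] The vectors $(C_{i0},\dots,C_{iJ})$ are independent, and $0\le C_{i0}\le\dots\le C_{iJ}$.
\item[{[A2]}] $C_{iJ}\le B$ for a known constant $B$.
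\item[{[CLM]}] $E[C_{ik}]=m_iF_k$ for unknown numbers $m_i$ and $F_0\le\dots\le F_J=1$.
\end{enumerate}
The constant $B$ can be a policy limit or a reinsurance retention. We speak of \emph{single payments} if each claim is paid in one amount $Z_i=C_{iJ}$.

The triangle enters through the sums
\[
P_k=\sum_{i:\tau_i\ge k}C_{ik},\qquad Q_k=\sum_{i:\tau_i>k}C_{ik},\qquad D_k=P_k-Q_k .
\]
The $D_k$ form the latest diagonal, and $H=\sum_kD_k$ is the amount paid so far. The ultimate cost is $S=\sum_iC_{iJ}$, and the outstanding liabilities are $R=S-H$. We write
\[
Y=\min_{k<J}Q_k,\qquad A=\sum_{i:\tau_i=J}C_{i0}
\]
for the smallest cost-weighted risk set and the first cell of the triangle. Note that $A\le Y\le P_k$ for all $k$.

The development factors are $P_{k+1}/Q_k$. Applying them to the $D_k$ gives a telescoping sum, so for $Y>0$ the chain-ladder forecasts are
\[
\hS=P_0\prod_{k<J}\frac{P_{k+1}}{Q_k}=P_J\prod_{k<J}\frac{P_k}{Q_k},\qquad \hR=\hS-H .
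\]
If claim $i$ is given a weight, the derivatives of $\log\hS$ and $\hR$ with respect to that weight, at the value one, are
\[
d_i=\sum_{k\le\tau_i}\frac{C_{ik}}{P_k}-\sum_{k<\tau_i}\frac{C_{ik}}{Q_k},\qquad \phi_i=\hS d_i-C_{i\tau_i}.
\]
Both vanish for unobserved claims. We set $\hV=\sum_i\phi_i^2$.

Three remarks complete the set-up.

\begin{remark}[Remark 1](Continuous chain-ladder).
In \citet{BHI}, a claim has an accident date $U\in[0,\mathcal U]$, an independent delay $T$, and a size $Z$ with $E[Z\mid T,U]=m_1(T)m_2(U)$. This implies [CLM] for $C_{ik}=Z_iI(T_i\le t_k)$ on every grid. If today is $\mathcal T$, one can take $t_0=\mathcal T-\mathcal U$ and put into the grid all times $\mathcal T-U_i$ below the horizon $t_J$. Then nothing is aggregated. Interior grid points with $D_k=0$ cancel from $\hS$ and $d_i$ and do not affect $Y$, so the dates of unobserved claims are not needed for these quantities. With continuous dates our bounds can be finite only if $t_0>0$ and $t_J<\mathcal T$; compare Proposition~\ref{pr:lower}(b).
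\end{remark}

\begin{remark}[Remark 2](Aggregation).
On a coarse grid, ages are rounded down and later payments count as outstanding. This causes no bias, because development is measured from each claim's own accident date. Triangles aggregated by calendar period have parallelogram cells and need not satisfy [CLM] \citep{Hiabu}. They are treated in Remark 4.
\end{remark}

\begin{remark}[Remark 3](Large portfolios).
The guarantees involve no limits, but we use limits to measure their cost. Put $\theta=E[S]$. We call a sequence of portfolios \emph{regular} if it satisfies [A1], [A2] and [CLM] with a fixed $B$, if $\theta\to\infty$, and if $E[A]/\theta$ and $E[R]/\theta$ are bounded away from zero. The grid may change along the sequence.
\end{remark}

\section{An explicit bound from chain-ladder development factors}

For $0\le x<Y$, define
\[
\hS(x)=(P_J-x)\prod_{k<J}\frac{P_k-x}{Q_k-x}.
\]
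This is the chain-ladder ultimate after $x$ has been deducted from the first cell of the incremental triangle. For claim counts these forecasts satisfy a moment inequality.

\begin{proposition}\label{pr:counts}
Under [A1] and [CLM], suppose that all $C_{ik}\in\{0,1\}$. For an integer $\nu\ge1$, let
\[
\Psi=\prod_{r=0}^{\nu-1}\frac{S-r}{\hS(r)}\quad\text{if }Y\ge\nu,\qquad\Psi=0\quad\text{otherwise}.
\]
Then $E[\Psi]\le1$.
\end{proposition}
\begin{proof} See Appendix~\ref{ap:counts}. \end{proof}

We transfer this to payments. Fix an integer $\nu\ge9$. If $Y\ge4\nu B$, put $\pi=(J+2)(Y/B)\exp\{-Y/(8B)\}$ and, for $s>(\nu+3)B$,
\[
\Gamma(s)=\sum_{r=4}^{\nu+3}\log\frac{s-rB}{\hS(rB)}-\frac{7\nu B}{P_J}-\nu\pi\log\frac sB .
\]
To make use of individual sizes, we also allow the payments to be perturbed. A \emph{perturbation} is any array $C'$ with $0\le C'_{i0}\le\dots\le C'_{iJ}\le B$. Quantities computed from it, with the same ages, carry a prime. To claim $i$ we attach the probability vector
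\[
B^{-1}\bigl(C_{i0},\ C_{i1}-C_{i0},\ \dots,\ C_{iJ}-C_{i,J-1},\ B-C_{iJ}\bigr).
\]
Let $K(C')$ be the sum over $i$ of the Kullback--Leibler divergences of the perturbed vectors with respect to the actual ones.

\begin{theorem}\label{th:explicit}
Under [A1], [A2] and [CLM], for every $\alpha\in(0,1)$, there is an event of probability at least $1-\alpha$ on which
\[
\Gamma'(S')<\log(1/\alpha)+K(C')
\]
simultaneously for all perturbations with $Y'\ge4\nu B$.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:explicit}. \end{proof}

If $\pi<1$, then $\Gamma$ increases from $-\infty$ to $\infty$. The theorem therefore yields two bounds with $P(R>\overline R)\le\alpha$. The choice $C'=C$ gives the solution $\overline R_1$ of
\begin{equation}\label{eq:R1}
\Gamma(H+\overline R_1)=\log(1/\alpha),
\end{equation}
which uses only the paid triangle. For single payments we can instead replace each observed size by
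\[
Z_i'=Z_i-\nu(B-Z_i)\phi_i/\hS,
\]
clipped to $[0,B]$, and leave the unobserved claims unchanged. Then $K(C')$ is observable and $S'=H'+R$. This gives the solution $\overline R_2$ of
\[
\Gamma'(H'+\overline R_2)=\log(1/\alpha)+K(C').
\]
A bound is set to infinity if $Y=0$ or if the triangle it uses violates $Y\ge4\nu B$ or $\pi<1$.

The size of these bounds involves the Greenwood-type quantity
\[
v=B\Bigl(\sum_{k<J}\frac1{Q_k}-\sum_{k\le J}\frac1{P_k}+\frac1{\hS}\Bigr).
\]
By \eqref{eq:greenwood} below, $\hS^2v$ estimates the asymptotic variance of $R-\hR$ when all payments equal $B$.

\begin{proposition}\label{pr:width}
In a regular sequence with $\log J=o(\theta)$ and $\nu\asymp\theta^{1/2}$,
\[
\overline R_1-\hR=\frac{\hS\log(1/\alpha)}{\nu}+\frac{\nu\hS v}{2}+O_p(1),
\]
and, for single payments,
\[
\overline R_2-\hR=\frac{\hS\log(1/\alpha)}{\nu}+\frac{\nu(\hV+B\hR)}{2\hS}+o_p(\theta^{1/2}).
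\]
\end{proposition}
\begin{proof} See Appendix~\ref{ap:width}. \end{proof}

Minimizing the last expression over $\nu$ gives the margin stated in the introduction. The number $\nu$ has to be fixed in advance. Misjudging it by a factor of two raises the leading term by a quarter and does not affect the guarantee. One may also divide $\alpha$ among several values of $\nu$ and take the smallest bound.

\begin{remark}[Remark 4](Parallelograms).
Each $P_k$ and $Q_k$ is the amount paid in a rectangle of accident dates and delays. A calendar-period triangle bounds this amount from above by the cells that meet the rectangle, and from below by the cells inside it. Use upper bounds for the $P_k$ in $\hS(x)$, and lower bounds for the $Q_k$ and for the denominator of $7\nu B/P_J$. This only lowers $\Gamma$, so the resulting bound on $S$ is valid at every level of aggregation.
\end{remark}

\section{The normal quantile in finite samples}

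Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. At $\alpha=0.005$ the factor $\{2\log(1/\alpha)\}^{1/2}$ equals $3.26$, whereas $z_\alpha=2.58$. We now show that a guarantee does not require this loss. Define
\[
V=\sum_{i=1}^N(C_{iJ}-\hS d_i)^2,\qquad \kappa=\frac BY\Bigl(1+\log\frac HA\Bigr)^2,
\]
with $\kappa=\infty$ if $A=0$.

\begin{theorem}\label{th:sharp}
For every $\alpha\in(0,1/2]$ there is a constant $c_\alpha$, depending on $\alpha$ only, such that all portfolios satisfying [A1], [A2] and [CLM] obey
\begin{align*}
P\bigl(A>0,\ S-\hS>z_\alpha V^{1/2}+c_\alpha\kappa S\bigr)&\le\alpha,\\
P\bigl(A>0,\ \hS-S>z_\alpha V^{1/2}+c_\alpha\kappa\hS\bigr)&\le\alpha .
\end{align*}
\end{theorem}
\begin{proof} See Appendices~\ref{ap:linear} and~\ref{ap:sharp}. \end{proof}

The quantity $V$ involves the future payments $R_i=C_{iJ}-C_{i\tau_i}$, through $V=\sum_i(R_i-\phi_i)^2$. For single payments $R_i\phi_i=0$, so that
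\begin{equation}\label{eq:V}
V=\hV+\sum_iR_i^2\le\hV+BR .
\end{equation}
With several payments per claim, $V\le\hV+(B+2\max_i\phi_i^-)R$, where $\phi_i^-$ is the negative part. In either case the theorem can be solved for $R$. We state the result for single payments.

\begin{corollary}\label{co:sharp}
Under [A1], [A2] and [CLM] with single payments, the bound
\[
\overline R_3=\sup\bigl\{r\ge0:\ r\le\hR+z_\alpha(\hV+Br)^{1/2}+c_\alpha\kappa(H+r)\bigr\},
\]
read as infinity if $A=0$, satisfies $P(R>\overline R_3)\le\alpha$. In a regular sequence,
\[
\overline R_3=\hR+z_\alpha(\hV+B\hR)^{1/2}+O_p(1).
\]
\end{corollary}
\begin{proof} See Appendix~\ref{ap:sharp}. \end{proof}

The number $J$ appears nowhere in these bounds, so they cover the unaggregated estimator of Remark 1. The proof is effective, but the value it would give for $c_\alpha$ is large and we have not computed it. Theorem~\ref{th:sharp} thus describes what a guarantee must cost, while Theorem~\ref{th:explicit} is the result to calculate with.

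\section{Lower bounds}

Call a function $\widetilde R$ of the observed data \emph{valid} if $P(R>\widetilde R)\le\alpha$ for every portfolio with single payments that satisfies [A1], [A2] and [CLM]. In a \emph{Poisson portfolio}, the numbers of claims of ages $0,\dots,J$ are independent Poisson variables. Given these numbers, the three assumptions hold with single payments, and claims of equal age are identically distributed. By conditioning, a valid bound keeps its level in Poisson portfolios.

\begin{proposition}\label{pr:lower}
Let $\widetilde R$ be valid.
\begin{enumerate}
\item[(a)] In every regular sequence with single payments, and for every $z<z_\alpha$,
\[
\liminf P\bigl\{\widetilde R>\hR+z(\hV+B\hR)^{1/2}\bigr\}\ge1-\Phi(z)-\alpha>0 .
\]
\item[(b)] In every Poisson portfolio with $L=E[S]/E[P_J]-1\in(0,\infty)$,
\[
P(\widetilde R>BL/8)\ge3/4-\alpha-16/L .
\]
If $E[P_J]=0<E[S]$, then $P(\widetilde R=\infty)\ge1-\alpha$.
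\item[(c)] If $\widetilde R$ is valid for all values of $B$ at once, then $P(\widetilde R=\infty)\ge1-\alpha$ in every Poisson portfolio with $E[S]>E[P_J]$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{ap:lower}. \end{proof}

By (a), no valid bound undercuts the margin of $\overline R_3$ by a fixed fraction with probability tending to one, even along a single regular sequence. This is a form of admissibility and does not assert that chain-ladder is an efficient estimator. The term $B\hR$ is needed because an assumption on means says nothing about the dispersion of future payments.

For (b), take a portfolio in which everything is paid at time $t_0$. Then $R=\hR=V=0$ and $Y=A=P_J$. The whole margin in Theorem~\ref{th:sharp} is then $c_\alpha B(S/P_J)\{1+\log(S/P_J)\}^2$, and (b) shows that its order is right up to the logarithmic factor. Part (c) shows that [A2] cannot simply be dropped.

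\section{Numerical illustration}

Consider the following cumulative triangle, in units of $B$.
\[
\begin{array}{ccc}4000&7000&8000\\4000&7000&\\4000&&\end{array}
\]
Here $\hS=24000$, $\hR=5000$, $Y=7000$, and
\[
\hS(x)=\frac{(12000-x)(14000-x)}{7000-x}.
\]
For $\alpha=0.005$ and $\nu=600$, the term $\pi$ is negligible and \eqref{eq:R1} gives $\overline R_1\approx5464$. The normal approximation for claims that all equal $B$ gives $\hR+z_\alpha\hS v^{1/2}\approx5337$. The guaranteed amount, which covers all payment streams within the limit, is about $2.4\%$ higher.

\appendix
\section{Proofs}

We choose the monetary unit so that $B=1$. The sign $\lesssim$ denotes inequality up to an absolute constant, and $\|\cdot\|$ is the Euclidean norm. We use four standard facts about independent variables \citep{BoLuMa}.
\begin{itemize}
\item (Chernoff) A sum of Bernoulli variables with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.
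\item (Harris) A coordinatewise non-decreasing function and a coordinatewise non-increasing function have non-positive covariance.
\item (Efron--Stein) $\Var f\le\sum_iE[(f-f^{(i)})^2]$ whenever $f^{(i)}$ does not depend on the $i$th variable.
\item (Rosenthal) A sum $X$ of variables in $[0,\epsilon]$ with $E[X]=\mu$ satisfies $\Var X\le\epsilon\mu$ and $E[|X-\mu|^{14}]^{1/14}\lesssim(\epsilon\mu)^{1/2}+\epsilon$.
\end{itemize}

\subsection{Proof of Proposition~\ref{pr:counts}}\label{ap:counts}

Write $(x)_\nu=x(x-1)\cdots(x-\nu+1)$, $I_k=\{i:C_{ik}=1\}$ and $S_k=|I_k|$. Since $S_0=P_0$ and $S_J=S$,
\[
\Psi=\prod_{k<J}\frac{(Q_k)_\nu\,(S_{k+1})_\nu}{(P_{k+1})_\nu\,(S_k)_\nu},
\]
where the $k$th factor is read as zero if $Q_k<\nu$. This factor is a function of $I_k$ and $I_{k+1}$.

Given $I_{k+1},\dots,I_J$, the members of $I_{k+1}$ belong to $I_k$ independently, each with probability $F_k/F_{k+1}$. Given also $S_k$, the set $I_k$ is thus a uniform subset of $I_{k+1}$ of size $S_k$. Exactly $P_{k+1}$ members of $I_{k+1}$ have age above $k$. Hence $Q_k$ is hypergeometric, with $\nu$th factorial moment $(P_{k+1})_\nu(S_k)_\nu/(S_{k+1})_\nu$. The $k$th factor therefore has conditional mean one if $\min(P_{k+1},S_k)\ge\nu$, and it vanishes otherwise. Integrating out $k=0,1,\dots,J-1$ in turn completes the proof.

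\subsection{Proof of Theorem~\ref{th:explicit}}\label{ap:explicit}

\emph{Rounding.} Let $\eta_1,\dots,\eta_N$ be uniform on $(0,1)$, independent of each other and of the claims. The rounding of an array $C$ is the array $I(\eta_i\le C_{ik})$. The rounding of the actual portfolio satisfies the assumptions of Proposition~\ref{pr:counts}. Let $\mathcal E$ be the conditional mean of its $\Psi$, given $C$. Then $E[\mathcal E]\le1$, so the event $\{\alpha\mathcal E<1\}$ has probability at least $1-\alpha$.

Fix $C$ in this event, and a perturbation with $Y'\ge4\nu$ and $K=K(C')<\infty$. For the rest of the proof we drop the primes, so that $S,Y,P_k,Q_k,D_k,\hS,\pi$ and $\Gamma$ refer to $C'$. Stars denote quantities computed from the rounding of $C'$, and $E$ is the expectation over that rounding.

Let $\ell$ be the log-likelihood ratio of the law of the rounding of $C'$ to that of $C$. The column in which a rounded claim jumps, if it does, is distributed according to the probability vector of Section 3. Hence
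\begin{equation}\label{eq:change}
E[\ell]=K,\qquad E[e^{-\ell}]\le1,\qquad\mathcal E\ge E[\Psi^*e^{-\ell}].
\end{equation}

\emph{Inverse moments.} Let $X$ be one of the $J+2$ numbers $S,P_J,Q_0,\dots,Q_{J-1}$. Then $X\ge Y\ge4\nu\ge36$, and $X^*$ is a sum of independent Bernoulli variables with mean $X$. Put $\widetilde X=\max(X^*,X/2)$. We claim that
\begin{equation}\label{eq:inverse}
E[\widetilde X]\le X+\tfrac12,\qquad E\Bigl[\frac1{\widetilde X+x}\Bigr]\le\frac1{X+x-4}\quad(x\ge-\nu).
\end{equation}
The first bound follows from $(X/2-X^*)_+\le(X-X^*)^2/(2X)$. For the second, put $\mu=X+x$ and use the identity
\[
\frac1{\widetilde X+x}=\frac1\mu-\frac{\widetilde X-X}{\mu^2}+\frac{(\widetilde X-X)^2}{\mu^2(\widetilde X+x)}.
\]
We have $E[\widetilde X]\ge X$, $E[(\widetilde X-X)^2]\le X$ and $\widetilde X+x\ge X/4$. So the expectation is at most $1/\mu+4/\mu^2\le1/(\mu-4)$.

\emph{The main term.} Define
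\[
\Xi=\sum_{r=0}^{\nu-1}\Bigl\{\log(\widetilde S-r)-\log(\widetilde P_J-r)-\sum_{k<J}\log\Bigl(1+\frac{D_k^*}{\widetilde Q_k-r}\Bigr)\Bigr\}.
\]
By Jensen's inequality and \eqref{eq:inverse},
\begin{align*}
E[\log(\widetilde S-r)]&\ge-\log E[(\widetilde S-r)^{-1}]\ge\log(S-r-4),\\
E[\log(\widetilde P_J-r)]&\le\log(P_J-r+\tfrac12)\le\log(P_J-r-4)+7/P_J,
\end{align*}
where the last step uses $P_J-r-4\ge2P_J/3$. The variables $D_k^*$ and $\widetilde Q_k$ involve different claims and are independent. Concavity in $D_k^*$ and \eqref{eq:inverse} give
\[
E\Bigl[\log\Bigl(1+\frac{D_k^*}{\widetilde Q_k-r}\Bigr)\Bigr]\le\int_0^{D_k}E\Bigl[\frac1{\widetilde Q_k-r+x}\Bigr]\mathrm dx\le\log\frac{P_k-r-4}{Q_k-r-4}.
\]
Summing these bounds yields
\begin{equation}\label{eq:main}
E[\Xi]\ge\Gamma(S)+\nu\pi\log S .
\end{equation}

\emph{Small risk sets.} Let $\mathcal B$ be the event that $X^*<X/2$ for one of the $J+2$ numbers. By Chernoff's bound it has probability at most $\pi/Y$. Outside $\mathcal B$ we have $\Psi^*=e^\Xi$.

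Everywhere $\Xi\le\nu\log\widetilde S$. The variable $\widetilde S$ is non-increasing in the $\eta_i$, and $I(\mathcal B)$ is non-decreasing. Harris' inequality therefore gives $E[\Xi I(\mathcal B)]\le(\pi/Y)\,\nu\log(S+\frac12)$. Moreover $1-\ell\le Y+e^{-\ell-Y}$, so \eqref{eq:change} gives $E[(1-\ell)I(\mathcal B)]\le\pi+e^{-Y}\le2\pi$. Since $S\ge Y\ge36$ and $\nu\ge9$,
\begin{equation}\label{eq:holes}
E[(1-\ell+\Xi)I(\mathcal B)]\le\nu\pi\log S .
\end{equation}

\emph{Conclusion.} By \eqref{eq:change}, the inequality $e^x\ge1+x$, and $\log\alpha<0$,
\begin{align*}
1>\alpha\mathcal E&\ge E[(1+\Xi-\ell+\log\alpha)I(\mathcal B^c)]\\
&\ge1+E[\Xi]-K+\log\alpha-E[(1-\ell+\Xi)I(\mathcal B)].
\end{align*}
By \eqref{eq:main} and \eqref{eq:holes}, the last line is at least $1+\Gamma(S)-K+\log\alpha$. This proves the theorem.

\subsection{Linearization of the prediction error}\label{ap:linear}

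Assume $E[A]>0$. Put $G_k=\sum_{i:\tau_i\ge k}m_i$, so that $G_0=\theta$ and $G_{J+1}=0$. Define
\begin{gather*}
p_k=E[P_k]=F_kG_k,\qquad q_k=E[Q_k]=F_kG_{k+1},\qquad y=\min_{k<J}q_k,\\
\Lambda=1+\log(E[H]/E[A]),\qquad\delta^2=\Lambda^2/y,\qquad\omega_k=1-G_{k+1}/G_k .
\end{gather*}
The numbers $p_k$, $\theta$ and $E[H]$ are at least $y$. Since $E[A]=F_0G_J$ and $p_0,p_J\le E[H]$, both $\log(G_0/G_J)$ and $\log(1/F_0)$ are at most $\Lambda-1$. In particular $\sum_{k\le J}\omega_k\le\Lambda$.

Let $\bb_k,\bx_k\in[0,1/y]^N$ have entries $C_{ik}I(\tau_i=k)/p_k$ and $C_{ik}I(\tau_i>k)/q_k$. Let $b_k$ and $x_k$ be the sums of their entries, with the convention $\bx_J=0$ and $x_J=1$. Then $E[b_k]=\omega_k$, $E[x_k]=1$ and, if $Y>0$,
\begin{equation}\label{eq:product}
\hS/\theta=\prod_{k=0}^J(1-\omega_k+b_k/x_k).
\end{equation}

Put $\zeta=\sum_k(\bb_k-\omega_k\bx_k)$. Its entry $\zeta_i$ is $d_i$ with $p_k,q_k$ in place of $P_k,Q_k$. It depends on claim $i$ only, and $E[\zeta_i]=m_i/\theta$ by telescoping. The variables
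\[
\xi_i=C_{iJ}/\theta-\zeta_i
\]
are therefore independent and centred. Let $\sigma^2=E\|\xi\|^2$. From $|\zeta_i|\le\Lambda/y$ and $\sum_iE|\zeta_i|\le2\Lambda$ we get
\begin{equation}\label{eq:sizes}
|\zeta_i|\le\delta^2,\qquad E\|\zeta\|^2\le2\delta^2,\qquad|\xi_i|\le2\delta^2,\qquad\sigma^2\le6\delta^2 .
\end{equation}

\begin{lemma}\label{le:linear}
Let $\delta\le1$. There are random variables $\Delta_1,\Delta_2$, and random variables $\Delta_j^{(i)}$ not depending on claim $i$, such that
\begin{equation}\label{eq:sobolev}
E[\Delta_j^2]+\sum_iE[(\Delta_j-\Delta_j^{(i)})^2]\lesssim\delta^4\qquad(j=1,2).
\end{equation}
Moreover, on an event $\Omega$ with $P(\Omega^c)\lesssim\delta^2$, we have $Y>0$ and
\[
\frac{S-\hS}\theta=\sum_i\xi_i+\Delta_1,\qquad\frac{V^{1/2}}\theta=\sigma+\Delta_2,\qquad\frac{\kappa\hS}\theta\ge\frac{\delta^2}{400}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth version of \eqref{eq:product}.} Fix three smooth functions on $\mathbb R$. The function $g_1$ takes values in $[1/16,16]$, equals $1/x$ on $[1/8,8]$, and is constant outside a compact set. The functions $g_2$ and $g_3$ have compact support, with $g_2=\log$ on $[1/64,64]$ and $g_3=\exp$ on $[-1,1]$. For $b\ge0$ put
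\[
h_k(b,x)=g_2\{1-\omega_k+bg_1(x)\}=g_2(1+t),\qquad t=(b-\omega_k)g_1(x)+\omega_k\{g_1(x)-1\}.
\]
This function vanishes once $b$ exceeds an absolute constant. Hence
\begin{equation}\label{eq:der1}
|\partial_bh_k|+|\partial_b^2h_k|+|\partial_b\partial_xh_k|\lesssim1,\qquad|\partial_xh_k|+|\partial_x^2h_k|\lesssim b .
\end{equation}
Let $e_k=|b_k-\omega_k|+|x_k-1|$. At the point $(b_k,x_k)$ we have $|t|\lesssim e_k$, and so
\begin{equation}\label{eq:der2}
|\partial_bh_k-1|\lesssim e_k,\qquad|\partial_xh_k+b_k|\lesssim b_ke_k .
\end{equation}
For weights $w\in[0,1]^N$, let $b_k(w)$ and $x_k(w)$ be computed from the claims $w_iC_i$, with $p_k$ and $q_k$ unchanged. Put
\[
\Theta(w)=\sum_kh_k\{b_k(w),x_k(w)\},\qquad\Upsilon(w)=g_3\{\Theta(w)\}.
\]
When the argument is omitted, all weights equal one. Setting $w_i=0$ removes the dependence on claim $i$.

\emph{Step 2: moments.} Let $M=1+\sum_kb_k(1+x_k)$. We claim that
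\begin{equation}\label{eq:moments}
E[M^4]\lesssim\Lambda^4,\qquad E\Bigl[\Bigl(\sum_kb_ke_k^2\Bigr)^4\Bigr]\lesssim(\Lambda/y)^4 .
\end{equation}
Let $\beta_i$ be the $i$th entry of $\bb_{\tau_i}$, and let $\beta=\sum_i\beta_i$, so that $E[\beta]\le\Lambda$. For $f_k\ge0$, Jensen's inequality gives $(\sum_kb_kf_k)^4\le\beta^3\sum_i\beta_if_{\tau_i}^4$. In the $i$th term we condition on claim $i$, which moves the mean of each of $\beta$, $b_k$ and $x_k$ by at most $1/y\le1$. By Rosenthal's inequality, the conditional $L^{14}$ norms of $\beta$, $1+x_k$ and $e_k$ are $\lesssim\Lambda$, $\lesssim1$ and $\lesssim y^{-1/2}$, respectively. H\"older's inequality, with $f_k=1+x_k$ and with $f_k=e_k^2$, gives \eqref{eq:moments}.

\emph{Step 3: derivatives.} We have $\|\bb_k\|^2\le b_k/y$ and $\|\bx_k\|^2\le x_k/y$, and the $\bb_k$ have disjoint supports. By \eqref{eq:der1}, throughout $[0,1]^N$ the gradient and Hessian of $\Theta$ are bounded entrywise by constant multiples of
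\[
\sum_k(\bb_k+b_k\bx_k)\qquad\text{and}\qquad\sum_k\bigl(\bb_k\bb_k^\top+\bb_k\bx_k^\top+\bx_k\bb_k^\top+b_k\bx_k\bx_k^\top\bigr).
\]
The vector has norm at most $2My^{-1/2}$. The matrix has Frobenius norm at most $4M/y$; for the mixed terms we use the disjoint supports. By the chain rule and \eqref{eq:moments}, there are random $n_{ij}$ with
\begin{equation}\label{eq:hessian}
\sup_w|\partial_i\partial_j\Upsilon(w)|\le n_{ij},\qquad E\sum_{i,j}n_{ij}^2\lesssim E[M^4]/y^2\lesssim\delta^4 .
\end{equation}

The gradient bound and the Efron--Stein inequality give $\Var\Theta\lesssim\delta^2$. Since $b_k$ and $x_k$ are independent, the variable $t$ of Step 1, evaluated at $(b_k,x_k)$, satisfies
\[
|E[t]|=\omega_k|E[g_1(x_k)]-1|\lesssim\omega_k/y,\qquad E[t^2]\lesssim\omega_k/y .
\]
As $|g_2(1+t)-t|\lesssim t^2$, it follows that $|E[\Theta]|\lesssim\Lambda/y\le\delta^2$. Using also $|g_3(x)-1-x|\lesssim x^2$, we obtain
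\begin{equation}\label{eq:mean}
E[\Theta^2]\lesssim\delta^2,\qquad|E[\Upsilon]-1|\lesssim\delta^2 .
\end{equation}

Next,
\[
\nabla\Theta-\zeta=\sum_k(\partial_bh_k-1)\bb_k+\sum_k(\partial_xh_k+b_k)\bx_k-\sum_k(b_k-\omega_k)\bx_k .
\]
By \eqref{eq:der2} and the Cauchy--Schwarz inequality, the first two sums have squared norm $\lesssim y^{-1}M\sum_kb_ke_k^2$. By \eqref{eq:moments} this has mean $\lesssim\delta^4$. The $i$th entry of the third sum involves only those $b_k$ with $k<\tau_i$, and these are independent of each other and of claim $i$. The mean squared norm of the third sum is thus $\sum_k\Var(b_k)E\|\bx_k\|^2\le\Lambda/y^2\le\delta^4$.

Now put $\rho=\nabla\Upsilon-\zeta=g_3'(\Theta)(\nabla\Theta-\zeta)+\{g_3'(\Theta)-1\}\zeta$. By \eqref{eq:sizes} we have $\Var\|\zeta\|^2\le2\delta^6$, so \eqref{eq:mean} gives
\[
E[\min(\Theta^2,1)\|\zeta\|^2]\le E[\Theta^2]\,E\|\zeta\|^2+\{E[\Theta^2]\Var\|\zeta\|^2\}^{1/2}\lesssim\delta^4 .
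\]
Altogether,
\begin{equation}\label{eq:rho}
E\|\rho\|^2\lesssim\delta^4 .
\end{equation}

\emph{Step 4: the remainders.} Let $\psi_i=C_{iJ}/\theta-\partial_i\Upsilon=\xi_i-\rho_i$, and define
\[
\Delta_1=\sum_i\zeta_i-\Upsilon,\qquad\Delta_2=\|\psi\|-\sigma .
\]
Let $\Delta_j^{(i)}$ be their values when claim $i$ is replaced by zero, with all population quantities unchanged. Integrating along $w_i$ gives $|\Delta_1-\Delta_1^{(i)}|\le|\rho_i|+n_{ii}$. Also $|E[\Delta_1]|\lesssim\delta^2$ by \eqref{eq:mean}. With \eqref{eq:hessian}, \eqref{eq:rho} and the Efron--Stein inequality, this proves \eqref{eq:sobolev} for $j=1$.

For $j=2$ we have $|\Delta_2|\le\|\rho\|+\bigl|\|\xi\|-\sigma\bigr|$. The last term vanishes if $\sigma=0$. Otherwise its second moment is at most $\sigma^{-2}\Var\|\xi\|^2\le4\delta^4$. Deleting the $i$th entry of $\psi$ changes its norm by at most $\psi_i^2/\|\psi\|$, and setting $w_i=0$ changes any other entry $\psi_l$ by at most $n_{il}$. Hence
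\[
\sum_i(\Delta_2-\Delta_2^{(i)})^2\le2\max_i\psi_i^2+2\sum_{i,l}n_{il}^2\lesssim\delta^4+\|\rho\|^2+\sum_{i,l}n_{il}^2 ,
\]
which proves \eqref{eq:sobolev} for $j=2$.

\emph{Step 5: the event.} Let $\Omega$ be the event on which all $P_k/p_k$ for $k\le J$ and all $Q_k/q_k$ for $k<J$ lie in $[1/8,8]$, and
\[
|\Theta|\le1,\qquad H\ge E[H]/2,\qquad A\le2(E[A]E[H])^{1/2}.
\]
By Chebyshev's inequality and \eqref{eq:mean}, the three displayed conditions fail with probability $\lesssim\delta^2$.

For the ratios, put $X(k,l)=\sum_{i:\tau_i\ge l}C_{ik}$. This sum has mean $F_kG_l$, is non-decreasing in $k$, and is non-increasing in $l$. The $P_k$ and $Q_k$ are its values along the chain $(0,0),(0,1),(1,1),\dots,(J,J)$. Group these pairs by the dyadic intervals that contain $F_k$ and $G_l$. Both are monotone along the chain, so there are $\lesssim\Lambda$ groups. In a group running from $(k_1,l_1)$ to $(k_2,l_2)$, each $X(k,l)$ lies between $X(k_1,l_2)$ and $X(k_2,l_1)$. The means of these two variables are within a factor four of $F_kG_l\ge y$. By Chebyshev's inequality, both are within a factor two of their means except with probability $\lesssim1/y$. Hence $P(\Omega^c)\lesssim\delta^2$.

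On $\Omega$, equation \eqref{eq:product} gives $\Upsilon=\hS/\theta$ and $\partial_i\Upsilon=\hS d_i/\theta$. This yields the two identities of the lemma. Finally, on $\Omega$ we have $Y\le8y$, $\hS\ge\theta/e$ and
\[
1+\log(H/A)\ge\max(1,\Lambda/2-1)\ge\Lambda/4 .
\]
So $\kappa\hS/\theta\ge\delta^2/(128e)\ge\delta^2/400$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp} and Corollary~\ref{co:sharp}}\label{ap:sharp}

We use the following consequence of Theorem 2.1 of \citet{CS}. Let $X_1,\dots,X_N$ be independent, and let $\gamma_i$ be a centred function of $X_i$, with $\sum_iE[\gamma_i^2]=1$. Put $W=\sum_i\gamma_i$. Let $\Delta$ be a function of all the $X_l$, and $\Delta^{(i)}$ a function of those with $l\ne i$. Then
\[
\sup_x|P(W+\Delta\le x)-\Phi(x)|\le6.1\sum_iE|\gamma_i|^3+E|W\Delta|+\sum_iE|\gamma_i(\Delta-\Delta^{(i)})| .
\]

Write $z=z_\alpha$. Let $\mathcal F$ be either of the two events in the theorem, with a constant $c$ in place of $c_\alpha$. We may assume $E[A]>0$. Choose $\delta_\alpha\le1$, depending only on $\alpha$, so that $P(\Omega^c)\le\alpha/2$ in Lemma~\ref{le:linear} whenever $\delta\le\delta_\alpha$. We show in three cases that $P(\mathcal F)\le\alpha$ once $c$ exceeds a number depending only on $\alpha$. The constant $u$ that separates the last two cases is chosen in Case 2.

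\emph{Case 1: $\delta>\delta_\alpha$.} By Markov's inequality, $Y\le3y/\alpha$ and $A\le3E[A]/\alpha$ hold with probability at least $1-2\alpha/3$. If $E[H]\le12/\alpha$, then on this event $\kappa\ge1/Y\ge\alpha^2/36$. Otherwise Chebyshev's inequality gives $P(H<E[H]/2)\le\alpha/3$. With probability at least $1-\alpha$ we then have $Y\le3y/\alpha$ and
\[
1+\log\frac HA\ge\max\Bigl(1,\Lambda-\log\frac6\alpha\Bigr)\ge\frac\Lambda{1+\log(6/\alpha)},
\]
so that $\kappa\ge\alpha\delta_\alpha^2/[3\{1+\log(6/\alpha)\}^2]$. In both situations, $c\kappa\ge1$ with probability at least $1-\alpha$ if $c$ is large. The event $\mathcal F$ cannot occur when $c\kappa\ge1$.

\emph{Case 2: $\delta\le\delta_\alpha$ and $\sigma>u\delta^2$.} Let $c\ge400u$ and $\epsilon=\delta^2/\sigma$. On $\mathcal F$ the correction term is at least $c\kappa\hS$. By Lemma~\ref{le:linear}, on $\mathcal F\cap\Omega$ we therefore have, with the appropriate sign,
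\[
\pm\sum_i\xi_i/\sigma+(\pm\Delta_1-z\Delta_2)/\sigma>z+u\epsilon .
\]
Apply the inequality of Chen and Shao with $\gamma_i=\pm\xi_i/\sigma$ and $\Delta=(\pm\Delta_1-z\Delta_2)/\sigma$. By \eqref{eq:sizes}, \eqref{eq:sobolev} and the Cauchy--Schwarz inequality, its right-hand side is $\lesssim(1+z)\epsilon$. Also $P(\Omega^c)\lesssim\delta^2\lesssim\epsilon$, because $\sigma^2\le6$. Since $u\epsilon<1$, there is an absolute constant $c_0$ with
\[
P(\mathcal F)\le1-\Phi(z+u\epsilon)+c_0(1+z)\epsilon\le\alpha-u\epsilon\,\Phi'(z+1)+c_0(1+z)\epsilon .
\]
The choice $u=c_0(1+z)/\Phi'(z+1)$ makes the right-hand side equal to $\alpha$.

\emph{Case 3: $\delta\le\delta_\alpha$ and $\sigma\le u\delta^2$.} On $\mathcal F\cap\Omega$ we have $|\sum_i\xi_i+\Delta_1|>c\delta^2/400$. The left-hand side has second moment $\lesssim(u^2+1)\delta^4$. Chebyshev's inequality gives $P(\mathcal F\cap\Omega)\le\alpha/2$ for large $c$. This proves the theorem.

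For the corollary, \eqref{eq:V} and $S-\hS=R-\hR$ show that $R>\overline R_3$ implies the first event of the theorem. In a regular sequence $\Lambda=O(1)$ and $y\asymp\theta$, so $\delta^2\asymp1/\theta$. Lemma~\ref{le:linear} and Chebyshev's inequality give
\begin{equation}\label{eq:regular}
R-\hR=O_p(\theta^{1/2}),\qquad V=O_p(\theta),\qquad R/E[R]\xrightarrow{P}1,\qquad S/\theta\xrightarrow{P}1,
\end{equation}
and $\kappa=O_p(1/\theta)$. As $\hV\le V$, the definition of $\overline R_3$ yields first $\overline R_3=O_p(\theta)$ and then $\overline R_3-\hR=O_p(\theta^{1/2})$. Consequently $(\hV+\overline R_3)^{1/2}-(\hV+\hR)^{1/2}=O_p(1)$. The expansion follows, because a finite $\overline R_3$ satisfies its defining inequality with equality.

\subsection{Proof of Proposition~\ref{pr:width}}\label{ap:width}

With probability tending to one, $A\ge c\theta$ and $H\le2\theta$ for some $c>0$. We work on this event, on which $\hS\asymp\theta$ because $H\le\hS\le He^{H/A}$. We treat $\overline R_2$. The expansion of $\overline R_1$ follows from the same Taylor expansion with no perturbation, which does not need single payments.

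\emph{Expansion.} Regard
\[
\log\hS(x)=\log(P_J-x)+\sum_{k<J}\log\{1+D_k/(Q_k-x)\}
\]
as a function of $x$ and of the observed sizes. Each size enters only one $D_k$, and derivatives of the $k$th summand with respect to $Q_k$ alone carry a factor $D_k$. So within $\ell^1$ distance $A/2$ of the data, the first partial derivatives are $O(\theta^{-1})$ and the second are $O(\theta^{-2})$, uniformly in $J$. In particular $f_i=\phi_i/Z_i=O(1)$ for observed claims, and $v=O(\theta^{-1})$.

Put $\lambda=\nu/\hS\asymp\theta^{-1/2}$ and $W=\sum f_i^2Z_i(1-Z_i)$, with the sum over observed claims. For large $\theta$ there is no clipping, and $Z_i'-Z_i=-\lambda f_iZ_i(1-Z_i)$. This perturbation has $\ell^1$ norm $O(\theta^{1/2})$, and it changes $Z_i$ and $1-Z_i$ by relative amounts $O(\lambda)$. Taylor's theorem gives, uniformly over $|r-\hR|=O(\theta^{1/2})$,
\begin{align*}
\Gamma'(H'+r)&=\lambda(r-\hR)+\lambda^2W-\nu^2v/2+O(\theta^{-1/2}),\\
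K(C')&=\lambda^2W/2+O(\theta^{-1/2}).
\end{align*}
Here $\pi'$ is exponentially small because $\log J=o(\theta)$. Since $\Gamma'$ is increasing,
\[
\overline R_2-\hR=\lambda^{-1}\log(1/\alpha)+\lambda(\hS^2v-W)/2+O(1).
\]
As $W=\sum f_i^2Z_i-\hV$, it remains to prove that
\begin{equation}\label{eq:match}
\hS^2v=\sum f_i^2Z_i+\hR+o_p(\theta).
\end{equation}

\emph{A variance identity.} Let $C^*$ be the rounding of the actual portfolio, let $\xi_i^*$ be the corresponding version of $\xi_i$, and put $X_{ik}=C_{ik}^*/F_k$. Summation by parts gives
\[
\xi_i^*=\sum_{k<J}\Bigl\{\frac1\theta-\frac{I(\tau_i>k)}{G_{k+1}}\Bigr\}(X_{i,k+1}-X_{ik}).
\]
For $k\le l$ we have $E[X_{ik}X_{il}]=m_i/F_l$. So the increments are orthogonal, with second moments $m_i(1/F_k-1/F_{k+1})$. Therefore
\begin{equation}\label{eq:greenwood}
\begin{split}
v_0:=E\|\xi^*\|^2&=\sum_{k<J}\Bigl(\frac1{F_k}-\frac1{F_{k+1}}\Bigr)\Bigl(\frac1{G_{k+1}}-\frac1\theta\Bigr)\\
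&=\sum_{k<J}\frac1{q_k}-\sum_{k\le J}\frac1{p_k}+\frac1\theta .
\end{split}
\end{equation}
For single payments, $\xi_i^*=I(\eta_i\le Z_i)\xi_i/Z_i$, with $0/0=0$. Hence $\theta^2\sum_i\xi_i^2/Z_i$ has mean $\theta^2v_0$. Its summands are independent and $O(Z_i)$, so it equals $\theta^2v_0+o_p(\theta)$.

\emph{Replacing means by data.} We have $P_k=\sum_iC_{i,\min(k,\tau_i)}-\sum_{l<k}D_l$, and $Q_k$ is the same expression with $l\le k$. Both sums are monotone in $k$. Bracketing and Chebyshev's inequality give $\max_k(|P_k-p_k|+|Q_k-q_k|)=o_p(\theta)$.

The $D_k$ are independent, so by Kolmogorov's inequality the partial sums of $(D_k-E[D_k])/(p_kq_k)$ are uniformly $O_p(\theta^{-3/2})$. Thus the sums of $1/Q_k-1/P_k=D_k/(P_kQ_k)$ over intervals of indices differ from their population versions by $o_p(1/\theta)$, uniformly over the intervals. Together with \eqref{eq:regular}, this gives $v=v_0+o_p(1/\theta)$ and $f_i=-\theta\xi_i/Z_i+o_p(1)$, uniformly over observed claims.

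For unobserved claims $\theta\xi_i=Z_i$, so they contribute $R=\hR+o_p(\theta)$ to $\theta^2\sum_i\xi_i^2/Z_i$. This proves \eqref{eq:match}.

\subsection{Proof of Proposition~\ref{pr:lower}}\label{ap:lower}

(a) Replace every payment $Z_i$ that has not yet been made by $I(\eta_i\le Z_i)$, made at the same time. This changes neither the observed data nor the means $E[C_{ik}]$, so the new sequence is regular. In it $V=\hV+R$, and $\theta^2\sigma^2\ge E[R]$ because $\theta\xi_i=R_i$ whenever $R_i>0$. Hence $\delta^2/\sigma\to0$. By Lemma~\ref{le:linear}, \eqref{eq:sizes} and Lindeberg's theorem, $(R-\hR)/V^{1/2}$ is asymptotically standard normal. By \eqref{eq:regular} we may replace $V$ by $\hV+\hR$. Thus
\[
1-\Phi(z)+o(1)=P\{R>\hR+z(\hV+\hR)^{1/2}\}\le\alpha+P\{\widetilde R>\hR+z(\hV+\hR)^{1/2}\}.
\]
The last probability depends only on the observed data, so it is the same in the original sequence.

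(b) and (c). Let $\mu_k$ be the expected ultimate cost of all claims of age $k$, so that $\mu_J=E[P_J]$. Fix $\gamma,b>0$. For each $k<J$, add a Poisson number of claims of age $k$ and size one, with mean $\gamma\mu_k$. Also add a Poisson number of claims of age $J$ and size $b$, with mean $\gamma\mu_J/b$. These numbers are independent of everything else, and all added claims are paid at development time $t_J$.

The result is a Poisson portfolio with limit $\max(1,b)$ and with pattern proportional to $F_k+\gamma I(k=J)$. Its observed data differ from the original data with probability at most $\gamma\mu_J/b$. Its outstanding liabilities are at least a Poisson variable $\Pi$ with mean $\gamma(E[S]-\mu_J)$. If $\widetilde R$ is valid for this limit, it follows that in the original portfolio, for every $x$,
\[
P(\widetilde R\le x)\le\gamma\mu_J/b+\alpha+P(\Pi\le x).
\]
For the first claim of (b), take $b=1$, $\gamma=1/(4\mu_J)$ and $x=L/8$. Then $\Pi$ has mean $L/4$, and $P(\Pi\le x)\le16/L$ by Chebyshev's inequality. If $\mu_J=0$, take $b=1$ and let first $\gamma$ and then $x$ tend to infinity. For (c), let $b$, $\gamma$ and $x$ tend to infinity in this order.

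\end{document}
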